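# Exploration Bonuses Can Overfit: Tight Regret of SCAL⁺ with Approximate Counts in Undiscounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

SCAL⁺ (Qian et al., 2018) plans on the empirical MDP with a count-based bonus. Its known regret bound is $\widetilde O(c\sqrt{\Gamma SAT})$, for $S$ states, $A$ actions, $\Gamma\le S$ next states and bias span at most $c$. We determine how far this bound can be improved, in the worst case over $\Gamma$, when the counts in the bonus are only approximate.

For any fixed $\rho>0$, we construct an MDP, and pseudo-counts within a factor $1+\rho$ of the true counts, on which SCAL⁺ with exact planning has expected regret $\widetilde\Omega(\min\{T,\,cS^{5/4}A^{3/4}T^{1/4}\})$. This holds for horizons from roughly $c^2SA$ to $S^3A$. The regret can exceed the sum of all bonuses by a power of $S$, because the value function overfits the observed transitions.

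We prove the matching upper bound $\widetilde O(c\sqrt{SAT}+cS^{5/4}A^{3/4}T^{1/4})$. It also applies to the original algorithm with exact counts, and it improves on the additive $cS^2A$ of the best model-based analyses.

## 1 Introduction

A simple way to make a reinforcement learning agent explore is to add a bonus to the reward of rarely tried actions and plan on the estimated model (Strehl and Littman, 2008). In large problems the visit count in the bonus is replaced by a *pseudo-count* learned from data (Bellemare et al., 2016). Guarantees for pseudo-counts rest on their being within a multiplicative factor of the true counts (Taïga et al., 2018).

Qian et al. (2018) brought bonuses to the undiscounted setting with SCAL⁺. Its bonus, of order $c/\sqrt N$, sums to $\widetilde O(c\sqrt{SAT})$, but their regret bound is larger by $\sqrt\Gamma$. They trace this factor to the term $(\bar p_k-p)v_k$, in which the planner's value function $v_k$ depends on the empirical transitions $\bar p_k$. They ask whether the factor is intrinsic.

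Later algorithms removed $\sqrt\Gamma$ for large $T$ (Zhang and Ji, 2019; Boone and Zhang, 2024). The best such bound we know is $\widetilde O(\sqrt{cSAT}+c\Gamma SA)$, by Zamir et al. (2026), who leave the remaining $\Gamma$ as an open problem. Zhang et al. (2024) eliminated the analogous term in finite-horizon MDPs with a separate kernel for each stage. Known lower bounds for optimistic algorithms, such as those of Simchowitz and Jamieson (2019) and Dann et al. (2021), come from over-exploration, which the bonuses themselves account for.

In this paper we show that the dependence between $v_k$ and $\bar p_k$ can cause regret far beyond the sum of the bonuses, and we find the largest possible amount. We normalise $r_{\max}=1$.

**Theorem 1.** *Fix $\rho\in(0,1]$ and run SCAL⁺ with exact planning and confidence $\delta=1/T$. Consider its largest expected regret over MDPs with bias span at most $c$ and over pseudo-counts accurate to a factor $1+\rho$. For a constant $C_\rho$ and $C_\rho c^2SA\ln^3(2SAT^2)\le T\le S^3A/C_\rho$, this regret is*
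$$\widetilde\Theta\big(\min\{T,\ c\,S^{5/4}A^{3/4}T^{1/4}\}\big).$$
*For larger $T$ it is $\widetilde O(c\sqrt{SAT})$.*

For fixed $c$ and $\Gamma$ of order $S$, and up to logarithms, there are three regimes.

| Horizon | Qian et al. (2018) | This paper |
|---|---|---|
| $SA\le T\le S^{5/3}A$ | $T$ | $T$, attained |
| $S^{5/3}A\le T\le S^3A$ | $\min\{T,S\sqrt{AT}\}$ | $S^{5/4}A^{3/4}T^{1/4}$, attained |
| $T\ge S^3A$ | $S\sqrt{AT}$ | $\sqrt{SAT}$ |

So $\sqrt\Gamma$ can be removed from the leading term without changing the algorithm. However, an error of one percent in the counts can keep the regret nearly linear until $T\approx S^{5/3}A$, and can delay the rate $\sqrt{SAT}$ until $T\approx S^3A$.

The new rate is the geometric mean of $\sqrt{SAT}$ and $S^2A$, so it is below $S^2A$ whenever that term dominates. For fixed $c$ and $S^{11/5}A\ll T\ll S^3A$, it improves on both Zamir et al. (2026) and the model-free bound $\widetilde O(c(SA)^{1/3}T^{2/3})$ of Wei et al. (2020).

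The lower bound uses adversarial pseudo-counts and does not cover exact counts. It does limit every analysis of SCAL⁺ that tolerates enlarging bonuses by a constant factor, as the original analysis does.

## 2 Preliminaries

### 2.1 Markov Decision Processes

The MDP is weakly communicating, with $S,A\ge2$ and rewards in $[0,1]$. A pair $z=(s,a)$ has mean reward $r(z)$ and next-state law $p_z$. We write $p_zf$ and $V_z(f)$ for the mean and variance of $f$ under $p_z$, and $sp(f)=\max f-\min f$. The optimal gain and bias satisfy
$$h^*(s)+g^*=\max_a\{r(s,a)+p_{s,a}h^*\}.$$
The agent knows a number $c\ge1$ with $sp(h^*)\le c$. We shift $h^*$ into $[0,c]$.

### 2.2 Planning under span constraint

For an optimal Bellman operator $L$, let $T_cv=\min\{Lv,\ \min_sLv(s)+c\}$. The planner ScOpt (Fruit et al., 2018) iterates this operator. We use the following form of the dominance property of Qian et al. (2018).

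**Proposition 2.** *If $sp(h)\le c$ and $Lh\ge h+\gamma$, then $\max_s(T_cv-v)(s)\ge\gamma$ for every $v$.*

*Proof.* The assumptions give $T_ch\ge h+\gamma$. Let $s$ attain $\mu=\max(h-v)$. Since $T_c$ is monotone and commutes with adding constants, $T_cv(s)\ge T_ch(s)-\mu\ge v(s)+\gamma$. ∎

### 2.3 Learning Problem

The regret is $\Delta(T)=Tg^*-\sum_{t\le T}r_t$. We set $\ell=\ln(2SAT/\delta)$, where $\delta\in(0,1)$. As usual, each pair has its own i.i.d. stack of rewards and next states, and its $n$-th play reveals the $n$-th entry. Different stacks are independent.

## 3 SCAL⁺ with pseudo-counts: an overfitting example

### 3.1 The algorithm

Episode $k$ starts at time $t_k$, with counts $N_k(z)$ and empirical means $\bar r_k(z),\bar p_{k,z}$. Both means are zero for unvisited pairs. Let $N_k^+=\max\{1,N_k\}$ and $\ell_k=\ln(2SAt_k/\delta)$.

**Definition 3.** *For $\rho\in[0,1]$, pseudo-counts $\widetilde N_k$ are $\rho$-accurate if they are computed from the history before episode $k$ and satisfy $N_k^+/(1+\rho)\le\widetilde N_k\le N_k^+$.*

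Given a reference state $\bar s$, set
$$\beta_k(n)=(c+1)\sqrt{\frac{7\ell_k}{n}},\qquad b_k(z)=\beta_k(\widetilde N_k(z))+\frac{c}{N_k(z)+1},\qquad \hat p_{k,z}=\frac{N_k(z)\bar p_{k,z}+\mathbf 1_{\bar s}}{N_k(z)+1}.$$
Let $\hat L_k$ be the Bellman operator with rewards $\bar r_k+b_k$ and kernel $\hat p_k$, and let $\hat T_k$ be its truncation. Each action also has a copy with reward zero, which does not change these operators.

The planner returns $v_k$ with $sp(v_k)\le c$ and $sp(\hat T_kv_k-v_k)\le1/\sqrt{t_k}$. It also returns a randomised policy whose one-step backup of $v_k$ equals $\hat T_kv_k$. Identifying each action with its copy gives the policy $\pi_k$. When $\pi_k$ draws a pair already played $N_k^+$ times in the episode, that draw is discarded and a new episode starts.

For $\rho=0$ this is SCAL⁺. For $\rho>0$ the only change is that a bonus may grow by a factor of at most $\sqrt{1+\rho}$, so optimism is preserved.

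By *exact planning* we mean that $\hat T_kv_k=v_k+g_k$; Qian et al. (2018) show that a solution exists. The policy then plays a best action in untruncated states. In truncated states it mixes a best and a worst action, copies included. Ties go to the lowest action index.

### 3.2 The MDP and the pseudo-counts

Fix $\rho\in(0,1]$ and put
$$\theta=(1+\rho)^{1/4},\quad J=1+\Big\lfloor\frac{\ln3}{\ln\theta}\Big\rfloor,\quad f=\frac1{8J},\quad n_*=\frac{T}{18SA},\quad \tau=\frac{\sqrt{n_*}}{\sqrt\theta-1}.$$
Let $R=2^d$ be the largest power of two with $3R\le S$. Rewards are deterministic, equal to $1-f/4$ in $\bar s$ and to $1$ elsewhere. The states are as follows.

- **The initial state $\bar s$.** Every action moves to the root of a tree with probability $1/c$, and otherwise stays.
- **A binary tree of depth $d$.** At inner nodes, action 1 goes left and the other actions go right. The $H=RA$ pairs at bottom nodes are called *hubs*. Every hub leads to a uniformly random room.
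- **$R$ rooms.** Action 1 *leaves* for $\bar s$. The other actions *wait*: they move to $\bar s$ with probability $1/\tau$, and otherwise stay. There are $P=R(A-1)$ waiting pairs.
- **$S-3R$ unreachable states**, which lead to $\bar s$.

Always waiting is optimal, and $1-g^*=\frac{fc}{4(c+d+1+\tau)}$. The bias is $1-g^*$ times the expected time to reach $\bar s$ under this policy, so $sp(h^*)\le fc/4$.

Every hub play follows a departure from $\bar s$, and each step in $\bar s$ is a departure with probability $1/c$. If $\mathcal C$ is the number of hub plays, it follows that
$$\mathbb E\Delta(T)\ge\frac{fc}{4}\Big(\mathbb E\,\mathcal C-\frac T\tau\Big).\tag{1}$$

To define the pseudo-counts, set
$$y_0=2fP(\theta-1)n_*,\qquad C_0=\bigg\lfloor\min\bigg\{\frac{T}{16(c+d+2)},\sqrt{\frac{y_0HR}{16\tau}}\bigg\}\bigg\rfloor,\qquad \psi(n)=\sqrt{\frac{\ln(2SAn)}n}.$$
The rule has two phases and keeps a level $\Lambda$, initially $n_*$. A waiting pair is *available* if $N_k(z)\le\theta^2\Lambda$. A room is available if it contains an available pair. At the start of each episode the rule does the following.

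1. If fewer than $2fR$ rooms are available, the current phase ends. After phase two, the rule stops. After phase one, it finds the interval $[\theta^in_*,\theta^{i+1}n_*)$, $0\le i<J$, that contains the counts of the most waiting pairs. It sets $\Lambda=\theta^in_*\le3n_*$ and starts phase two.
2. Let $U_k$ be the available rooms other than the current state. The rule picks a hub $z_k$ with $N_k(z_k)\le2C_0/H$ that is unvisited or satisfies $\bar p_{k,z_k}(U_k)\ge f-\psi(N_k(z_k))$. If there is none, it stops.
3. The rooms of $U_k$ that have been observed as successors of $z_k$ are declared *open*. Their available pairs get $\widetilde N_k=N_k^+/(1+\rho)$. All other pairs get $\widetilde N_k=N_k^+$.

After stopping, the rule reports exact counts. Earlier episodes are called *active*.

### 3.3 Regret Analysis of the example

**Theorem 4.** *For every $\rho\in(0,1]$ there are $C_\rho,\kappa_\rho>0$ with the following property. If $C_\rho c^2SA\ell^3\le T\le S^3A/C_\rho$, then SCAL⁺ with exact planning, on this MDP and with these $\rho$-accurate pseudo-counts, has*
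$$\mathbb E\Delta(T)\ge\kappa_\rho\min\{T/\ln S,\ cS^{5/4}A^{3/4}T^{1/4}\}.$$

**Proof sketch.** The full proof is in App. A. Over a wait of length $\tau$, the slightly larger bonus of an open room adds up to a value of order $c$. In the empirical model, hub $z_k$ often leads to an open room. The planner therefore leaves ordinary rooms and pays for another draw.

In truth, a hub with $n$ samples reaches an open room with probability at most $n/R$. When one hub has too many samples, the rule moves to another, so about $SAn$ draws are possible. They produce only about $SAn\cdot(n/S)\cdot\tau$ waiting steps in open rooms. This fits within the horizon for $n$ up to $\sqrt S\,(T/SA)^{1/4}$, and each draw costs order $c$.

**Remark.** At $T=S^{5/3}A$ and $c=1$, the regret exceeds the sum of the bonuses by a factor $\widetilde\Omega(S^{1/3})$. In the regret decomposition of Qian et al. (2018), only $(\bar p_k-p)v_k$ can account for this excess. The effect is overfitting through data reuse, as in adaptive data analysis (Dwork et al., 2015).

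## 4 SCAL⁺ with pseudo-counts: a matching upper bound

### 4.1 The reference function

The standard analysis compares $v_k$ with $h^*$ and bounds the variance of the difference (Azar et al., 2017; Zamir et al., 2026). We insert an intermediate function. It solves a Bellman equation of the true MDP in which a few action values are pinned to those of the planner. Agarwal et al. (2020) pin the value of a single state in the generative setting. We pin an adaptively chosen set of pairs, and bound its size as in sample compression (Littlestone and Warmuth, 1986).

Fix an episode, drop its index, and put $\varepsilon=c/\sqrt{t_k}$. Since $\ell_k\ge\ln8$, we have $\varepsilon\le b(z)/3$ for all $z$.

Shift $v_k$ to have minimum zero, and let $g^0=\min_s\hat T_kv_k(s)$. Then $|\hat T_kv_k-v_k-g^0|\le\varepsilon$ and $\hat T_kv_k-g^0=\min\{c,\hat L_kv_k-g^0\}$. Round $v_k$ and $g^0$ down to multiples of $\varepsilon$, obtaining $v$ and $g$. With $Q(z)=\bar r(z)+b(z)+\hat p_zv$, every state satisfies
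$$\min\{c,\max_aQ(s,a)-g\}-3\varepsilon\ \le\ v(s)\ \le\ \sum_a\pi(a|s)Q(s,a)-g+2\varepsilon.\tag{2}$$

Let $q$ be $Q$ rounded down in the same way. For a set $W$ of pairs, define $G_Wu(z)=q(z)$ if $z\in W$, and $G_Wu(z)=r(z)+p_zu$ otherwise. Let $u_W$ be the least solution in $[0,c]^S$ of
$$u(s)=\big[\min\{c,\max_aG_Wu(s,a)-g\}-4\varepsilon\big]^+.$$
It exists because the right side is monotone in $u$. It depends on the data only through $t_k$, $g$, $W$ and the values of $q$ on $W$.

A pair $z$ with $n\ge1$ samples is subject to two tests, which unvisited pairs pass by convention:
$$|\bar r(z)-r(z)+(\bar p_z-p_z)u|\le\beta_k(n),\tag{T1}$$
$$(\bar p_z-p_z)w\le\frac{V_z(w)}{16c}+\frac{16c\,\alpha\,\ell_k}{n}.\tag{T2}$$
For $u$ with values in $[0,c]$, passing (T1) implies
$$|\bar r(z)+\hat p_zu-r(z)-p_zu|\le b(z).\tag{3}$$

Set $m=\lceil S^{2/3}\rceil$ and $\alpha=13+4S/m$. Start from $W=\emptyset$. While some $z\notin W$ fails (T1) for $u_W$ or (T2) for $v-u_W$, add the first such pair to $W$. For the final set $W$, write $u=u_W$ and $w=v-u$. This procedure is used only in the analysis.

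**Lemma 5.** *We have $0\le w\le c$, and $w(s)\le\sum_a\pi(a|s)\big(p_{s,a}w+\xi(s,a)\big)$ for all $s$, where*
$$\xi(z)=4b(z)+\mathbf 1\{z\notin W\}\big[(\hat p_z-p_z)w\big]^+.$$

*Proof.* Suppose that $\mu=\max(u-v)$ is positive, and attained at $s$. Then $u(s)>0$. We have $G_Wu\le Q+\mu$, on $W$ by rounding and off $W$ by (3). So (2) gives $u(s)\le v(s)+\mu-\varepsilon$, a contradiction. Hence $0\le w\le c$.

Now fix any $s$. If $\max_aG_Wu(s,a)-g\ge c$, then $w(s)\le4\varepsilon$ and we are done. Otherwise $u(s)\ge G_Wu(s,a)-g-4\varepsilon$ for every $a$, and (2) gives
$$w(s)\le\sum_a\pi(a|s)(Q-G_Wu)(s,a)+6\varepsilon.$$
On $W$ we have $Q-G_Wu\le\varepsilon$. Off $W$ we have $Q-G_Wu\le2b+\hat pw$ by (3). Conclude using $w\ge0$ and $\varepsilon\le b/3$. ∎

**Lemma 6.** *With probability at least $1-\delta$, the following hold in every episode: $|W|<m$; every pair passes (T1) for $h^*$; and every pair passes (T2) for $u-h^*$ with $3m+8$ in place of $\alpha$.*

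The proof is in App. B.1.

### 4.2 Regret Analysis of SCAL⁺

**Theorem 7.** *Let $\delta\le1/T$. For every weakly communicating MDP with $sp(h^*)\le c$, and all $\rho$-accurate pseudo-counts with $\rho\in[0,1]$,*
$$\mathbb E\Delta(T)=O\Big(c\,\ell^2\big(\sqrt{SAT}+S^{5/4}A^{3/4}T^{1/4}\big)\Big).$$

Theorems 4 and 7, together with $\Delta(T)\le T$, prove Theorem 1.

**Proof sketch.** The full proof is in App. B. Take $c=1$, ignore logarithms, and split $v=h^*+(u-h^*)+w$.

The bonus covers $h^*$. The function $u-h^*$ is described by about $m$ numbers, so it costs $mSA$. By Lemma 5, the total variance of $w$ along the trajectory is at most $\sqrt{SAT}+S^2A/m$. Even if $w$ is chosen to fit the noise, it costs only the square root of $S^2A$ times this variance. The choice $m\approx S^{2/3}$ balances the terms.

**Remark.** The left inequality in (2) says that the planner is nearly optimal in every state. The original analysis uses this only to show that the gain is optimistic. Here it also gives $u\le v$, which is what takes the bound below $S^2A$.

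## 5 Conclusion

The fluctuation term isolated by Qian et al. (2018) can dominate the regret even when the bonus has the right size and planning is exact. With approximate counts, its worst-case cost is $\min\{T,cS^{5/4}A^{3/4}T^{1/4}\}$, up to logarithms, in the range of Theorem 1.

Whether exact counts give $\widetilde O(c\sqrt{SAT})$ at every horizon remains open. By Theorem 4, a proof would need a property of the bonus that fails under arbitrarily small fixed relative errors. We have not determined the corresponding rate for variance-dependent bonuses.

---

**Structure of the appendix.** App. A proves the lower bound and App. B the upper bound. They can be read independently.

## Appendix A. The example: proof of Theorem 4

The assumed range of $T$ gives $S\ge C_\rho$ and $n_*\ge C_\rho c^2\ell^3/18$. Also $d\le2\ell$. For $C_\rho$ large enough and all $t_k\le T$, we therefore have
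$$fR\ge1,\qquad n_*\ge48\tau\ell,\qquad \theta^{-1/2}+n_*^{-1/2}+\frac3\tau<1,\qquad (d+3)\beta_k(n_*/2)\le\frac f4.\tag{4}$$
In an active episode, put $\eta=\beta_k(\Lambda/\theta)$. Since $n_*\le\Lambda\le3n_*$,
$$c/\sqrt{n_*}\le\eta\le\frac{f}{4(d+3)}.\tag{5}$$
We also use $c\,\psi(n)\le\beta_k(n)$ for $1\le n\le t_k$.

### A.1 High probability bounds

Let $\mathcal E$ be the event that the stacks satisfy the following.

- **(E1)** For all $n$, the first $n$ samples of $(\bar s,1)$ reach the root with frequency at least $1/c-\psi(n)$. Those of each waiting pair exit with frequency at most $1/\tau+\psi(n)$.
- **(E2)** For $n_*/8\le n\le T$, each of these exit frequencies is at most $2/\tau$.
- **(E3)** For every set $U$ of rooms, fewer than $H/2$ hubs have an $n$ such that their first $n$ samples fall in $U$ with frequency below $|U|/R-\psi(n)$.

By Hoeffding's inequality, a given frequency ever deviates by $\psi(n)$ in a given direction with probability at most $\sum_n(2SAn)^{-2}\le(SA)^{-2}$. So (E1) fails with probability at most $1/(SA)$. By independence of the hubs, (E3) fails with probability at most $2^R2^H(SA)^{-H}\le4/(SA)$. By the Chernoff bound and (4), (E2) fails with probability at most $SATe^{-n_*/(24\tau)}\le1/(SA)$. Hence $\mathbb P(\mathcal E)\ge3/4$.

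### A.2 The planner's gain and policy

**Lemma 8.** *On $\mathcal E$, every active episode has $g_k\ge1+\eta$.*

*Proof.* Let $\mathrm{dist}(s)$ be the length of a shortest path from $s$ to $\bar s$. It is at most $d+2$. Let $\mathcal P$ be the tree path from the root to the state of $z_k$. Define
$$h(s)=-\eta\,\mathrm{dist}(s)+\frac c2\mathbf 1\{s\text{ is open}\}+\frac{fc}2\mathbf 1\{s\in\mathcal P\}.$$
By (5), $sp(h)\le c$. By Proposition 2, it suffices to find in every state an action whose backup $\bar r_k+b_k+\hat p_kh$ is at least $h(s)+1+\eta$.

An unvisited pair has backup at least $\beta_k(1)+c\ge2+c$, which is enough. A visited pair has backup at least $r(z)+\beta_k(\widetilde N_k(z))+\bar p_{k,z}h$, because the term $c/(N_k+1)$ covers the difference between $\hat p_k$ and $\bar p_k$. There are four cases.

*The state of $z_k$.* We have $h(s)=fc/2-2\eta$. The open rooms have the same empirical mass under $z_k$ as $U_k$. With $n=N_k(z_k)$, the backup of $z_k$ is therefore at least
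$$1+\beta_k(n)-\eta+\tfrac c2(f-\psi(n))\ge1-\eta+fc/2.$$

*The state $\bar s$.* We have $h(\bar s)=0$ and $h(\mathrm{root})=fc/2-(d+2)\eta\in[0,c]$. By (E1) and (5), action 1 has backup at least $1-f/4+h(\mathrm{root})/c\ge1+\eta$.

*An open room.* Take an available pair $z$, with count $n\ge1$ and exit frequency $e$. Its pseudo-count is at most $\Lambda/\theta^2$, and its backup is at least $1+h(s)+\beta_k(\widetilde N_k(z))-ec/2$.

- If $n\ge n_*/8$, then $ec/2\le c/\tau$ by (E2).
- Otherwise $ec/2\le c/\tau+\beta_k(n)/2$ by (E1), while $\beta_k(\widetilde N_k(z))-\beta_k(n)/2\ge\beta_k(4n)\ge\beta_k(\Lambda/\theta^2)$.

Since $\beta_k(\Lambda/\theta^2)=\sqrt\theta\,\eta$, the backup is at least $1+h(s)+\sqrt\theta\,\eta-c/\tau$ in both cases. By (5) and the definition of $\tau$, we have $(\sqrt\theta-1)\eta\ge c/\tau$, as required.

*Any other state.* Leave if it is a room, follow $\mathcal P$ if it lies on $\mathcal P$, and otherwise take any action. The reward is $1$, and every possible successor $s'$ has $h(s')\ge h(s)+\eta$. ∎

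**Lemma 9.** *On $\mathcal E$, an active episode never plays a waiting pair with $\widetilde N_k(z)\ge\Lambda$.*

*Proof.* Let $z$ be such a pair, in room $s$. Put $D=v_k(s)-v_k(\bar s)$, $b=b_k(z)$ and $\hat e=\hat p_{k,z}(\bar s)$. Since $N_k(z)\ge n_*$, (E2), (4) and (5) give
$$\hat e\le3/\tau,\qquad b\le\beta_k(\Lambda)+c/n_*\le(\theta^{-1/2}+n_*^{-1/2})\,\eta<(1-\hat e)\,\eta.\tag{6}$$

The backup of $z$ is $v_k(\bar s)+1+b+(1-\hat e)D$. Suppose that $z$ is a best action. Its backup is then at least $v_k(s)+g_k$, so $b-\eta\ge\hat eD$ by Lemma 8. It is also at least the backup of leaving, so $(1-\hat e)D\ge-b$. Together these give $(1-\hat e)(b-\eta)\ge-\hat eb$, contradicting (6).

A worst action is played only if $s$ is truncated. In that case $s$ maximises $v_k$, so $D\ge0$ and every backup at $s$ is at least $v_k(\bar s)$. The zero-reward copy of leaving attains this value and has the lowest index. So the worst action used is leaving. ∎

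### A.3 Completing the proof

Consider the steps up to time $T$ that precede the $C_0$-th hub play. Among them, let $Y_1$ count the waiting steps in open rooms, and let $Y_2$ count all steps that are not waiting steps.

Each step counted by $Y_1$ is an exit with probability $1/\tau$. The state in which an episode starts is not open. So each such exit follows its own arrival at an open room during the same episode. At most $2C_0/H$ rooms are open at any time, and a hub play lands in a uniformly random room. Hence
$$\mathbb EY_1\le\tau\,C_0\,\frac{2C_0}{HR}\le\frac{y_0}8.$$
A tour from $\bar s$ to a room and back has, in expectation, at most $c+d+2$ steps that are not waiting steps. Hence $\mathbb EY_2\le C_0(c+d+2)\le T/16$.

We claim that on $\mathcal E\cap\{\mathcal C<C_0\}$, either $Y_1\ge y_0$ or $Y_2\ge T/2$.

*The counts stay bounded.* By Lemma 9, a waiting pair played in an active episode has $N_k(z)\le\theta^2\Lambda$. Its count after the episode is at most $2\theta^2\Lambda\le3\Lambda$. So all waiting counts are at most $3n_*$ in phase one and at most $9n_*$ in phase two.

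*Phase two starts with many pairs near its level.* If phase one ends, at least $P/2$ waiting pairs have counts in $[n_*,3n_*]$. So at least $P/(2J)=4fP$ have counts in the selected interval $[\Lambda,\theta\Lambda)$. Call these pairs *marked*. They make at least $4fR$ rooms available.

*Step 2 never stops the rule.* Whenever it is reached, $|U_k|\ge2fR-1\ge fR$. Since $\mathcal C<C_0$, fewer than $H/2$ hubs have count above $2C_0/H$. By (E3), fewer than $H/2$ hubs fail the other condition.

If phase two does not end by time $T$, all episodes are therefore active. There are then at most $9Pn_*\le T/2$ waiting steps, so $Y_2\ge T/2$.

If phase two ends, fewer than $2fP$ pairs are still available. So at least $2fP$ marked pairs were each played at least $(\theta^2-\theta)\Lambda\ge(\theta-1)n_*$ times in that phase. Marked pairs have count at least $\Lambda$. By Lemma 9, they are played only when their room is open. Hence $Y_1\ge y_0$, which proves the claim.

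Markov's inequality now gives $\mathbb P(\mathcal C\ge C_0)\ge\frac34-\frac18-\frac18=\frac12$.

Since $R>S/6$, the second term in the definition of $C_0$ is at least $S^{5/4}A^{3/4}T^{1/4}$ times a positive constant depending only on $\rho$. Also $T/\tau\le\sqrt{18SAT}$. For $C_\rho$ large, the assumed range of $T$ therefore gives $C_0\ge4T/\tau$. By (1), $\mathbb E\Delta(T)\ge fcC_0/16$. Finally, $c/(c+d+2)\ge1/(d+3)$ and $d\le\log_2S$, which proves Theorem 4. ∎

## Appendix B. The upper bound: proof of Theorem 7

### B.1 High probability bounds (proof of Lemma 6)

Fix a possible starting time $t$ of an episode, and put $X=2SAt/\delta\ge8$. The numbers $g$, $v(s)$ and $q(z)$ are multiples of $c/\sqrt t$ in $[0,10c\sqrt{\ln X}]$. Each thus has at most $10\sqrt{t\ln X}+1\le X^2$ possible values.

Fix a pair and deterministic functions $u\in[0,c]^S$ and $w\in[-c,c]^S$.

- By Hoeffding's inequality, (T1) fails for some $n\le t$ with probability at most $2tX^{-14}\le X^{-13}$.
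- Let $\lambda=1/(16c)$. Since $e^x\le1+x+x^2$ for $x\le1$, the sequence $\exp\big(\lambda n(\bar p_z-p_z)w-\lambda^2nV_z(w)\big)$ is a supermartingale in the sample size $n$. By Ville's inequality, (T2) fails for some $n$ with probability at most $X^{-\alpha}$.

Suppose that the procedure adds at least $m$ pairs. Record $g$ and, for each of the first $m$ additions, the pair, its value $q(z)$, and one test that it failed. There are at most $X^{2+3m}$ possible records.

A fixed record determines every function $u_W$ tested in these additions. Together with a fixed $v$, it also determines every $v-u_W$. The recorded pairs are distinct, so the corresponding events on their stacks are independent. One of the two tests is recorded at least $m/2$ times. A union bound over records, and also over $v$ in the case of (T2), bounds the total probability by
$$X^{2+3m-13m/2}+X^{2S+2+3m-\alpha m/2}=2X^{2-7m/2}\le2X^{-5}.$$

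There are at most $X^{2+3m}$ possible functions $u_W$ with $|W|<m$. The probability that some pair fails (T2) for some such $u_W-h^*$, with parameter $3m+8$, is at most $SAX^{-6}\le X^{-5}$. The probability that some pair fails (T1) for $h^*$ is at most $X^{-12}$. The sum of these bounds over $t$ is less than $\delta$. ∎

### B.2 Summing along the trajectory

Let $k_t$ be the episode of step $t$. For functions $\phi_k$ determined at the start of episode $k$, write
$$\langle\phi\rangle=\mathbb E\sum_{t\le T}\phi_{k_t}(s_t,a_t).$$
Each completed episode doubles a count or raises it from zero to one. So there are at most $K=O(SA\ell)$ episodes. At the $i$-th play of a pair, $N_k^+\ge i/2$. Therefore
$$\langle1/N^+\rangle=O(SA\ell),\qquad\langle b\rangle=O(c\sqrt{SAT\ell}).\tag{7}$$

**Lemma 10.** *If $0\le F_k\le B$, $|\phi_k|\le B$, and $F_k(s)\le\sum_a\pi_k(a|s)\big(p_{s,a}F_k+\phi_k(s,a)\big)$ for all $k,s$, then $\langle\phi\rangle\ge-3BK$.*

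*Proof.* Sum $p_{s,a}F_k-F_k(s)+\phi_k(s,a)$ over all action draws up to step $T$, including discarded ones. The sum has nonnegative expectation. The at most $K$ discarded draws contribute at most $2BK$. For executed draws, $p_{s_t,a_t}F_k$ may be replaced in expectation by $F_k(s_{t+1})$. The terms in $F_k$ then telescope to at most $B$ per episode. ∎

**Lemma 11.** *If $0\le F_k\le2c$, $0\le\phi_k\le O(c\sqrt\ell)$, and the last inequality assumed in Lemma 10 holds, then*
$$\langle V(F)\rangle\le4c\langle\phi\rangle+O(c^2SA\ell^2).$$

*Proof.* Let $x=\sum_a\pi(a|s)p_{s,a}F$. Then $F(s)^2-x^2\le4c\sum_a\pi(a|s)\phi(s,a)$. By Jensen's inequality, $x^2\le\sum_a\pi(a|s)\big(p_{s,a}F^2-V_{s,a}(F)\big)$. Apply Lemma 10 to $F^2$ and $4c\phi-V(F)$. ∎

For a visited pair, let
$$\chi_k(z)=\sum_{s':\,p_z(s')>0}\frac{(\bar p_{k,z}(s')-p_z(s'))^2}{p_z(s')},$$
and let $\chi_k(z)=0$ for an unvisited one. For visited pairs, Cauchy–Schwarz gives $(\bar p_{k,z}-p_z)w\le\sqrt{\chi_k(z)V_z(w)}$ for every $w$.

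**Lemma 12.** $\langle\chi\rangle=O(S^2A\ell)$.

*Proof.* Fix $z$ and $j\ge0$. Apply Doob's $L^2$ inequality to the centred count of each next state. It shows that the maximum of $\chi$ over sample sizes in $[2^j,2^{j+1})$ has expectation at most $8S/2^j$. At most $2^{j+2}$ plays of $z$ occur while $N_k(z)$ lies in this range. Sum over $z$ and over $j\le\log_2T$. ∎

### B.3 Completing the proof

*The variance of $w$.* Pairs outside $W$ pass (T2) for $w$. So the function $\xi$ of Lemma 5 satisfies
$$\xi\le5b+\frac{V(w)}{16c}+\frac{16c\,\alpha\,\ell}{N^+}.$$
It is also $O(c\sqrt\ell)$ by its definition. Lemma 11, (7) and $\alpha=O(S^{1/3})$ give
$$\mathcal V:=\langle V(w)\rangle=O\big(c^2\sqrt{SAT\ell}+c^2S^{4/3}A\ell^2\big).\tag{8}$$

*The regret.* Define
$$\zeta(z)=[Q(z)-r(z)-p_zv]^++[g^*-g]^++2\varepsilon,$$
which is $O(c\sqrt\ell)$. By (2),
$$v(s)\le\sum_a\pi(a|s)\big(p_{s,a}v+r(s,a)-g^*+\zeta(s,a)\big).\tag{9}$$
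Lemma 10 then gives
$$\mathbb E\Delta(T)=\langle g^*-r\rangle\le\langle\zeta\rangle+O(cSA\ell^2).\tag{10}$$
Combining (9) with $h^*(s)\ge r(s,a)-g^*+p_{s,a}h^*$ shows that Lemma 11 applies to $F=v-h^*+c$ and $\phi=\zeta$. Hence
$$\langle V(v-h^*)\rangle\le4c\langle\zeta\rangle+O(c^2SA\ell^2).\tag{11}$$

*The estimation error.* On the event of Lemma 6, (3) gives $\hat L_kh^*\ge h^*+g^*$. By Proposition 2, $g\ge g^*-2\varepsilon$. Splitting $v=h^*+(u-h^*)+w$, we obtain on this event
$$\zeta\le5b+\frac{V(u-h^*)}{16c}+\frac{16c(3m+8)\ell}{N^+}+\sqrt{\chi V(w)}.$$
The complementary event contributes $O(c\sqrt\ell)$ to $\langle\zeta\rangle$, because $\delta\le1/T$.

Now use $V(u-h^*)\le2V(v-h^*)+2V(w)$, together with (7), (11), Lemma 12 and Cauchy–Schwarz:
$$\langle\zeta\rangle\le\tfrac12\langle\zeta\rangle+O\Big(c\sqrt{SAT\ell}+c\,mSA\ell^2+\mathcal V/c+\sqrt{S^2A\ell\,\mathcal V}\Big).$$
With (8) and (10), this yields
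$$\mathbb E\Delta(T)=O\Big(c\,\ell^2\big(\sqrt{SAT}+S^{5/4}A^{3/4}T^{1/4}+S^{5/3}A\big)\Big).$$
If $T\ge S^{5/3}A$, the last term is at most the middle one. Otherwise $\Delta(T)\le T\le S^{5/4}A^{3/4}T^{1/4}$. This proves Theorem 7. ∎
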